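# Diversity in Place of Demographics: Fair Crowdsourcing with Conditionally Independent Workers and No Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

The fair crowdsourcing policies of Goel and Faltings assign tasks without looking at the sensitive attribute, but they are learned from gold tasks on which it is recorded. We ask whether it has to be recorded at all. For workers who answer independently given a task's label and group, the answer is governed by the diversity constraint, which caps the share of each of the $n$ workers at $\beta$. Suppose there are two groups and a feasible policy exists. We want to guarantee a disparity $\Delta$ while losing at most $\varepsilon\le\Delta$ in fairness and accuracy. If $\beta$ is below a constant multiple of $\Delta$, a polynomial time algorithm succeeds with $O\big(\varepsilon^{-2}\ln(en\beta)(1+\beta/\Delta^2)\big)$ gold tasks and no attributes or proxies. For $\beta\le1/2$, $n\beta\ge2$ and small $\Delta$, we prove that this number is optimal, and that no number suffices once $\beta$ exceeds a larger constant multiple of $\Delta$. The factor $1+\beta/\Delta^2$ is the whole price of the missing attribute, up to constants. We also determine the diversity needed when the workers' biases have any given rank.

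## 1 Introduction

Crowdworkers can make more mistakes on one social group than on another. Goel and Faltings [1] proposed to correct this while the labels are collected. Their requester draws a worker for each task from a fixed distribution, called a policy. The policy maximizes accuracy under three constraints: similar error rates across groups, a budget, and a cap $\beta$ on the probability of any one worker.

The policy is blind to the sensitive attribute by design, since the requester may be unable or forbidden to use it. Yet the workers' biases are estimated on gold tasks that have been sorted by this very attribute. A requester who has no demographic data cannot start.

We consider the same problem when gold tasks carry only their ground truth label. Two workers who are biased against the same group tend to err on the same tasks, so bias is visible as correlation. A lone biased worker leaves no such trace and looks merely noisy. The diversity constraint, which does not appear in the fairness guarantee of [1], limits the harm that such workers can do. Assuming conditionally independent workers and a feasible instance, we make the following contributions:

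1. We give a polynomial time algorithm that learns a nearly fair and nearly optimal policy without the attribute, provided that $\beta$ is small enough. It needs an upper bound $r$ on the rank of the biases ($r=1$ for two groups). It needs no separation between the groups and no slack in the fairness constraints. Its number of gold tasks depends on $n$ only through $\ln(en\beta)$.
2. We show that this number is optimal up to constants for every fixed $r$. With two groups and $\beta\le\Delta^2$, recording the attribute would save only a constant factor in the worst case.
3. We show that the condition on $\beta$ is necessary, up to constants, for every $r$. The threshold is $\beta\asymp\Delta$ for $r=1$, and $\min(r,1/\beta)\,\beta^2\asymp\varepsilon\Delta$ for $r\ge2$.

Items 2 and 3 assume $\beta\le 1/2$, $n\beta\ge2$ and $\Delta\le1/320$.

## 2 Related Work

**Empirical Studies:** Dressel and Farid [2] find racial disparities in crowd predictions of recidivism, even when race is not displayed. Lazier et al. [3] study how worker bias passes through label aggregation.

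**Proposed Solutions:** Our model and optimization problem come from [1]. Li et al. [4] and Singer et al. [5] aggregate crowd labels under demographic parity. All three works observe the attribute.

Outside crowdsourcing, Hashimoto et al. [6] protect unknown groups by bounding the worst group's risk, which does not equalize error rates. Kallus et al. [7] show that proxies generally identify disparities only partially. Two works are closest to ours in spirit. Zhu et al. [8] recover disparities from three informative proxies that are i.i.d. given the attribute. Lin and Booth [9] infer the attribute with a mixture model, and study identifiability and the accuracy of the inferred groups. In our setting no worker is known to be informative about the attribute, and the mixture need not be identifiable. We determine when a good policy can be learned nonetheless, and at what cost. We know of no earlier result of this kind.

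Several of our tools are borrowed. The low rank structure of the off-diagonal covariances of conditionally independent classifiers is used by Parisi et al. [10] and Bonald and Combes [11], where the hidden variable is the label. Our semidefinite program is a variant of minimum trace factor analysis [12], which Bentler [13] used to bound the reliability of a test score. The recovery guarantees in [14, 15] require incoherence and, under noise, a strong enough signal. Our Lemma 2 has a weaker conclusion and requires neither. Our refinement for $r=1$ repeatedly imputes a diagonal, as in principal axis factoring and HeteroPCA [16]. The outer loop is Polyak's switching subgradient method [17].

Fourth-root rates are familiar from sparse Gaussian mixtures [18], where there is evidence that efficient algorithms cannot reach the statistical limit [19]. Our algorithm avoids estimating the mixture. It examines only the policies that it is considering.

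## 3 Model

A task has a label $Y\in\{0,1\}$ and a group $Z$ from a finite set. The requester knows $P(Y=y)$. Worker $i\in[n]$ charges a fee $c_i$ and has accuracy matrices $\mathcal A_{iz}$ as in [1]. Let $p_y(z)\in[0,1]^n$ be the vector of error probabilities $\mathcal A_{iz}[y,1-y]$.

As in the Dawid–Skene model [20], **different workers answer a task independently given $(Y,Z)$**. Tasks are independent, and a worker answers a given task at most once.

Let $\mathcal P$ be the set of probability vectors $S$ with $S_i\le\beta$ for all $i$ and $\sum_iS_ic_i\le C$. Here $1/n\le\beta\le1$ and $C$ is the budget. The accuracy of $S$ is $q\cdot S$, where $q_i$ is the overall probability that worker $i$ is correct.

**Definition 1 (Disparity).** For $u\in\mathbb R^n$, $\sigma_y(u)$ is the standard deviation of $u\cdot p_y(Z)$ given $Y=y$.

A policy has error rate parity exactly when $\sigma_0(S)=\sigma_1(S)=0$. Given tolerances $a_0,a_1\in[0,1/2]$, the requester wants to solve

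$$\max_{S\in\mathcal P}\ q\cdot S\quad\text{subject to}\quad\sigma_0(S)\le a_0,\quad\sigma_1(S)\le a_1.\tag{1}$$

For two groups with $\pi_y=P(Z=1\mid Y=y)$, we have

$$\sigma_y(S)=\sqrt{\pi_y(1-\pi_y)}\;\big|S\cdot p_y(1)-S\cdot p_y(0)\big|.$$

So (1) with $a_y=\alpha\sqrt{\pi_y(1-\pi_y)}$ is the linear program of [1], with both error rate gaps bounded by $\alpha$. We assume that (1) is feasible and let $S^*$ be an optimal solution.

**Definition 2 ($\varepsilon$-Good Policy).** A policy $S\in\mathcal P$ is $\varepsilon$-good if $q\cdot S\ge q\cdot S^*-\varepsilon$ and $\sigma_y(S)\le a_y+\varepsilon$ for both $y$.

**Definition 3 (Bias Rank).** The crowd has bias rank at most $r$ if, for each $y$, the vectors $p_y(z)$ lie in an affine space of dimension $r$.

The requester knows such a bound $r\ge1$. With $m$ groups she can take $r=m-1$. If $Z$ consists of $r$ binary attributes with additive effects, the rank is at most $r$.

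The requester's data are the answers of all workers on $N$ gold tasks of each label, drawn at random from the tasks with that label. **The groups of these tasks are not revealed.** For $0<\varepsilon\le1$ and a success probability $\gamma\in(0,1)$, we write

$$a=\min(a_0,a_1),\qquad\Delta=a+\varepsilon,\qquad k=\lceil1/\beta\rceil,\qquad\bar r=\min(r,1/\beta),\qquad L=\ln\frac{en\beta}{1-\gamma}.$$

The letter $K$ denotes absolute constants that may change between occurrences.

## 4 Finding a Fair Policy without the Attribute

Fix a label $y$. Let $T$ be the covariance matrix of $p_y(Z)$ given $Y=y$, so that $\sigma_y(S)^2=S^\top TS$. By conditional independence, the covariance matrix of the workers' error indicators is $T$ plus a diagonal matrix. Hiding the attribute therefore hides only the diagonal of $T$.

To audit a candidate policy $W$, we compute a vector $g$ that plays the role of $TW$. The number $W\cdot g$ estimates the squared disparity. If it is too large, we move $W$ in the direction $-g$. Otherwise we move towards higher accuracy. We use the parameters

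$$\tau=\varepsilon/7,\qquad A=a+\tau,\qquad\kappa=\tau A,\qquad\nu=\kappa/1000.$$

### 4.1 Estimates from Gold Tasks

Let $X\in\{0,1\}^{N\times n}$ record the errors on the gold tasks with label $y$. Let $\bar X_y$ be the mean of its rows and $\hat\Sigma$ their covariance matrix, normalized by $N$. All entries of $\hat\Sigma$ lie in $[-1/4,1/4]$. We estimate $q$ by $\hat q=\mathbf 1-\sum_yP(Y=y)\bar X_y$.

Write $W$ as a convex combination of at most $n$ vertices of the polytope $\{S:0\le S_i\le\beta,\ \sum_i S_i=1\}$. Such a vertex $V$ has a support $J$ of size at most $k$. Let $\hat\Sigma_J$ be the corresponding principal submatrix. Find a feasible diagonal matrix $D$ on $J$ whose value is within $\nu/\beta^2$ of the optimum of

$$\max\ \operatorname{tr}D\quad\text{subject to}\quad0\le D_{ii}\le\tfrac14,\quad D\preceq\hat\Sigma_J+(\nu/\beta)I.\tag{2}$$

Extend $D$ by zeros and put $g(V)=(\hat\Sigma-D)V$. Let $g(W)$ be the corresponding convex combination of these vectors.

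### 4.2 A Refinement for Rank One

When $r=1$ and $W\cdot g(W)>A^2/2$, the policy is biased enough to serve as a proxy for the attribute. We use it to improve the estimate. Define

$$G(v,x)_i=\sum_{j\ne i}\hat\Sigma_{ij}v_j+x_i^2v_i.$$

Set $u_i=W_i\operatorname{sign}(g(W)_i)$, with $\operatorname{sign}(0)=1$, and start from $x=0$. Repeat the following $\lceil\log_2(1/\nu)\rceil$ times: compute $z=G(u,x)$, and replace $x$ by $z/\sqrt{u\cdot z}$ with each entry clipped to $[-1/2,1/2]$. The refined estimate is $G(W,x)$.

Appendix A lists the steps of the complete algorithm.

## 5 Theoretical Analysis

We address three questions:

1. When does the algorithm find a policy that is fair and accurate for the true, unseen groups?
2. How many gold tasks does the missing attribute cost?
3. Can more gold tasks make up for too little diversity?

**Theorem 1.** *Suppose that (1) is feasible, the bias rank is at most $r$, and*

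$$\beta\le\Delta/280\ \text{ if }r=1,\qquad\qquad\bar r\beta^2\le\varepsilon\Delta/50\ \text{ if }r\ge2.\tag{3}$$

*There is an absolute constant $K_0$ such that, if*

$$N\ge\frac{K_0}{\varepsilon^2}\left(r+L\Big(1+\frac{\beta}{\Delta^2}\Big)\right),\tag{4}$$

*then the algorithm returns an $\varepsilon$-good policy with probability at least $\gamma$. It runs in time polynomial in the input size and $1/\varepsilon$.*

The budget and diversity constraints hold exactly. The benchmark $S^*$ is the choice of a requester who knows every accuracy matrix.

In the next three statements, assume $\beta\le1/2$, $n\beta\ge2$ and $\Delta\le1/320$. An algorithm *succeeds* on a class of instances if it returns an $\varepsilon$-good policy with probability at least $3/4$ on each feasible instance in the class. The lower bounds hold even when all fees equal $C$ and the distribution of $(Y,Z)$ is known.

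**Theorem 2.** *Every algorithm that succeeds on two-group instances needs*

$$N\ge\frac{\ln(en\beta)}{K\varepsilon^2}\Big(1+\frac{\beta}{\Delta^2}\Big).$$

*If the groups of the gold tasks are revealed, it still needs $N\ge\ln(en\beta)/(K\varepsilon^2)$.*

Thus (4), at $\gamma=3/4$, is optimal for each fixed $r$, and more generally for $r=O(\ln(en\beta))$. The lower bound lets the algorithm see every answer on every gold task. It therefore also covers adaptive assignment of those tasks.

**Theorem 3.** *Suppose that $r=1$ and $\beta>40\Delta$, or that $r\ge2$ and $\bar r\beta^2>6400\,\varepsilon\Delta$. Then no algorithm succeeds on instances of bias rank at most $r$, whatever the value of $N$. For $r=1$ this already holds on two-group instances.*

So condition (3) can be improved only in its constants. When the target is exact parity, the theorems give three regimes.

**Corollary 4.** *For two groups and $a_0=a_1=0$, the least $N$ at which some algorithm succeeds is as follows.*

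| Diversity | Attribute recorded | Attribute never seen |
|---|---|---|
| $\beta\le\varepsilon^2$ | $\Theta(\ln(en\beta)/\varepsilon^2)$ | $\Theta(\ln(en\beta)/\varepsilon^2)$ |
| $\varepsilon^2\le\beta\le\varepsilon/280$ | $\Theta(\ln(en\beta)/\varepsilon^2)$ | $\Theta(\beta\ln(en\beta)/\varepsilon^4)$ |
| $\beta>40\varepsilon$ | $\Theta(\ln(en\beta)/\varepsilon^2)$ | no finite $N$ |

The middle column follows from standard arguments and is included as a baseline. The proofs are in Appendices B to F.

## 6 Conclusions and Future Work

For conditionally independent workers, enough diversity replaces demographic data. We determined how much is enough for every bias rank, and how many gold tasks are needed for every fixed rank.

The results are theoretical. We ran no experiments and did not optimize the constants. We do not claim that the term $r/\varepsilon^2$ in (4) is necessary for large $r$. Converting disparity into an error rate gap costs a factor $(\pi_y(1-\pi_y))^{-1/2}$, and the best dependence on the size of a small minority remains open.

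The independence assumption matters in practice, because a feature such as task difficulty also correlates errors. Such a feature can be included in $Z$. If the enlarged instance meets the hypotheses of Theorem 1, the fairness guarantee carries over to the original groups, since merging groups cannot increase $\sigma_y$. Accuracy is then compared only with policies that are fair to the finer groups.

## A Steps of the Algorithm

Start from any $W\in\mathcal P$ and repeat Steps 1 to 3 for $\lceil2n/\tau^4\rceil+1$ rounds.

1. **Audit.** For each label $y$, compute $g=g(W)$ as in Section 4.1.
   - If $r=1$ and $W\cdot g\le A^2/2$, the audit for $y$ passes.
   - Otherwise, first replace $g$ by its refinement if $r=1$. The audit passes if $W\cdot g\le(a_y+4\tau)^2$, and fails if not.
2. **Choose a direction.** If an audit fails, put $h=g/\sqrt{W\cdot g}$ for that audit. If both pass, record $W$ and put $h=-\hat q$.
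3. **Update.** Replace $W$ by the Euclidean projection of $W-(\tau^3/n)h$ onto $\mathcal P$.

Return the recorded policy with the largest $\hat q\cdot W$. If no policy was recorded, or a refinement meets $u\cdot z\le0$, return any policy in $\mathcal P$. Neither happens on the event of Lemma 1.

Each round solves one convex quadratic program and at most $2n$ bounded, strictly feasible semidefinite programs. The running time is therefore polynomial. We ignore rounding in square roots and projections.

## B Structure of the Sample Covariance

Let $\mathcal U=\{u:\|u\|_1\le1,\ \|u\|_\infty\le\beta\}$ and $\|x\|_*=\max_{u\in\mathcal U}u\cdot x$. The set $\mathcal U$ is convex and symmetric, and contains $\mathcal P$. Its points satisfy $\|u\|_2^2\le\beta$, and its extreme points have at most $k$ nonzero entries. Note that $k\le n$ and $k\beta\le2$. For $R\succeq0$, write $|u|_R=\sqrt{u^\top Ru}$. Matrix norms are operator norms.

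**Lemma 1.** *Under (4), the following holds with probability at least $\gamma$. First, $\|\hat q-q\|_*\le\tau$. Second, for each $y$ there is a decomposition $\hat\Sigma=R+\Psi+E$ such that:*

*(a) $0\preceq R\preceq\hat\Sigma$, $\operatorname{rank}R\le r$, and $\Psi$ is diagonal with entries in $[0,1/4]$.*

*(b) $\|E_J\|\le\nu/\beta$ whenever $|J|\le2k$, and $|u^\top Ev|\le\nu$ for all $u,v\in\mathcal U$.*

*(c) For all $u\in\mathcal U$: if $\sigma_y(u)\le a_y$ then $|u|_R\le a_y+\tau$, and if $|u|_R\le a_y+5\tau$ then $\sigma_y(u)\le a_y+7\tau$.*

*Proof.* For each $y$ we use three events, each failing with probability at most $(1-\gamma)/6$. We use the inequalities of Hoeffding and Bernstein, and two facts about nets [21]. The unit ball of a $d$-dimensional normed space has a $1/4$-net of size at most $9^d$. The supremum of the absolute value of a bilinear form over two such balls is at most twice its maximum over the nets. The latter also holds for a quadratic form on a Euclidean ball.

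*Accuracy.* Let $x=\bar X_y-\mathbb E\bar X_y$. Hoeffding's inequality gives $P(e^{Nx_i^2}>s)\le2s^{-2}$ for $s\ge1$, so $\mathbb Ee^{Nx_i^2}\le3$. By convexity, $e^{N(u\cdot x)^2}\le1+\beta\sum_ie^{Nx_i^2}$ for all $u\in\mathcal U$. Hence $\mathbb Ee^{N\|x\|_*^2}\le4n\beta$. Markov's inequality gives the first event, $\|x\|_*\le K\sqrt{L/N}\le\tau$. Averaging over $y$ bounds $\|\hat q-q\|_*$.

*Part (a).* Condition on the groups $Z_1,\dots,Z_N$ of the gold tasks. Write $X=\Theta+\Xi$, where row $t$ of $\Theta$ is $p_y(Z_t)$. The entries of $\Xi$ are independent and centered, and each ranges over an interval of length one. Let $\Psi=\mathbb E[\Xi^\top\Xi/N\mid Z_1,\dots,Z_N]$. This matrix is diagonal with entries in $[0,1/4]$.

Let $\mathcal V\subseteq\mathbb R^N$ be a subspace of dimension at most $r+1$, determined by the groups, that contains $\mathbf 1$ and the columns of $\Theta$. Let $\Pi$ and $\Pi_0$ be the orthogonal projections onto $\mathcal V$ and onto the span of $\mathbf 1$. Since $\hat\Sigma=X^\top(I-\Pi_0)X/N$ and $(I-\Pi)\Theta=0$, we have

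$$\hat\Sigma=R+\tfrac1N\Xi^\top(I-\Pi)\Xi,\qquad\text{where }R=\tfrac1NX^\top(\Pi-\Pi_0)X.$$

This proves (a), with $E=(\Xi^\top\Xi/N-\Psi)-\Xi^\top\Pi\Xi/N$.

*Part (b).* Fix $x\in\mathbb R^n$ and $v\in\mathcal V$ of Euclidean norm at most one. The entries of $\Xi x$ are independent and sub-Gaussian with variance proxy $1/4$. For $\ell>0$, each of the bounds

$$\big|x^\top(\Xi^\top\Xi/N-\Psi)x\big|\le K\big(\sqrt{\ell/N}+\ell/N\big),\qquad|v^\top\Xi x|\le\sqrt\ell$$

fails with probability at most $2e^{-\ell}$. There are at most $(en\beta)^{2k}$ sets $J$ of size $\min(2k,n)$. Take a union bound over these sets and over nets of the unit balls of $\mathbb R^J$ and $\mathcal V$. This gives the second event: for all $|J|\le 2k$,

$$\|(\Xi^\top\Xi/N-\Psi)_J\|\le K\Big(\sqrt{\tfrac{kL}N}+\tfrac{kL}N\Big),\qquad\|(\Xi^\top\Pi\Xi)_J\|\le K(kL+r).\tag{5}$$

Thus $\beta\|E_J\|\le K\big(\sqrt{\beta L/N}+(L+r)/N\big)$. Since $\nu\ge\varepsilon\Delta/49000$ and $\Delta\ge\varepsilon$, this is at most $\nu$ when $K_0$ is large. The bound on $u^\top Ev$ follows for extreme points of $\mathcal U$, and then for all points by bilinearity.

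*Part (c).* Let $\sigma_N(u)=\|(I-\Pi_0)\Theta u\|_2/\sqrt N$. Applying (5) to extreme points and using convexity, we get

$$\big||u|_R-\sigma_N(u)\big|\le\|\Pi\Xi u\|_2/\sqrt N\le K\sqrt{(L+r)/N}\le\tau/2\qquad(u\in\mathcal U).\tag{6}$$

We now use the randomness of the groups. Put $\rho=a_y+7\tau$ and $f_u(z)=u\cdot\big(p_y(z)-\mathbb E[p_y(Z)\mid Y=y]\big)$. The set $F=\{f_u:u\in\mathcal U,\ \sigma_y(u)\le\rho\}$ is the unit ball of a norm on its span, which has dimension at most $r$. Its members are centered and bounded by one.

For $f,f'\in F$, the product $ff'$ is bounded by one and has variance at most $\rho^2$. Apply Bernstein's inequality to this product and Hoeffding's inequality to the two sample means. Except with probability $6e^{-\ell}$, the sample and true covariances of $f$ and $f'$ differ by at most $K(\rho\sqrt{\ell/N}+\ell/N)$. This difference is bilinear in $(f,f')$, so a net of $F$ gives the third event:

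$$|\sigma_N(u)^2-\sigma_y(u)^2|\le K\Big(\rho\sqrt{\tfrac{L+r}N}+\tfrac{L+r}N\Big)\le\frac{\tau\rho}{28}\qquad(u\in\mathcal U,\ \sigma_y(u)\le\rho).$$

If $\sigma_y(u)\le a_y$, then $\sigma_N(u)^2\le a_y^2+\tau\rho/28\le(a_y+\tau/2)^2$, and (6) gives the first implication. If $\sigma_y(u)>\rho$, scale $u$ down to $u'\in\mathcal U$ with $\sigma_y(u')=\rho$. Then $\sigma_N(u')\ge\rho-\tau/28$, so $|u|_R\ge|u'|_R>a_y+5\tau$ by (6). This gives the second. ∎

## C Accuracy of the Audits

In this appendix and the next, we work on the event of Lemma 1.

**Lemma 2.** *For every $W\in\mathcal P$, we have $\|g(W)-RW\|_*\le\bar r\beta^2+10\nu$.*

*Proof.* By convexity it suffices to treat a vertex $V$ with support $J$. Lemma 1(a,b) shows that $\Psi_J$ is feasible in (2). So the diagonal matrix $H=D-\Psi_J$ satisfies

$$\operatorname{tr}H\ge-\nu/\beta^2,\qquad H_{ii}\le1/4,\qquad H\preceq R_J+(2\nu/\beta)I.$$

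At most $r$ diagonal entries of $H$ exceed $2\nu/\beta$. Otherwise some nonzero vector supported on those entries would lie in the kernel of $R_J$, contradicting the last inequality. The positive entries of $H$ therefore sum to at most $\min(r,k)/4+2k\nu/\beta$. Together with the trace bound, this gives

$$\beta^2\sum_i|H_{ii}|\le\beta^2\min(r,k)/2+4k\beta\nu+\nu\le\bar r\beta^2+9\nu.$$

Finally, $g(V)-RV=EV-HV$. Here $\|EV\|_*\le\nu$ and $\|HV\|_*\le\beta^2\sum_i|H_{ii}|$. ∎

**Lemma 3.** *Let $r=1$, $\beta\le\Delta/280$ and $W\in\mathcal P$. If $W\cdot g(W)\le A^2/2$, then $|W|_R\le A$. Otherwise the refinement is well defined, and its output $g$ satisfies $\|g-RW\|_*\le5\nu$.*

*Proof.* Write $R=bb^\top$, with the sign of $b$ chosen so that $s=W\cdot b\ge0$. Lemma 1(a) gives $|b_i|\le1/2$. We have $\beta\le A/40$ and $\nu\le A^2/1000$, so Lemma 2 gives

$$\|g(W)-sb\|_*\le A^2/50.$$

In particular, $|W\cdot g(W)-s^2|\le A^2/50$. This proves the first claim, and shows that $s\ge A/2$ in the remaining case.

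Define $\|x\|_W=\sum_iW_i|x_i|$, which is at most $\|x\|_*$. Put $B=\|b\|_W\ge s\ge A/2$. Then

$$\beta\le B/18,\qquad2\nu\le B^2/18.\tag{7}$$

If $u_ib_i<0$, then $|g(W)_i-sb_i|\ge s|b_i|$. Such coordinates contribute at most $A^2/(50s)\le B/4$ to $B$. Hence $\omega=u\cdot b$ lies in $[B/2,B]$.

Let $v\in\{u,W\}$ and $x\in[-1/2,1/2]^n$. Coordinate $i$ of $G(v,x)-(v\cdot b)b$ equals $(Ev)_i-E_{ii}v_i+(x_i^2-b_i^2)v_i$. We have $|E_{ii}|\le\nu/\beta$, $|x_i^2-b_i^2|\le|x_i-b_i|$ and $\|\cdot\|_*\le\beta\|\cdot\|_1$. Therefore

$$\|G(v,x)-(v\cdot b)b\|_*\le2\nu+\beta\|x-b\|_W.\tag{8}$$

Consider an iteration that starts with error $\delta=\|x-b\|_W\le B$, as the first one does. Put $\lambda=2\nu+\beta\delta$. By (7), $\lambda\le B^2/9\le\omega^2/2$. By (8), $|u\cdot z-\omega^2|\le\lambda$. So $\hat\omega=\sqrt{u\cdot z}$ is well defined, with

$$\hat\omega\ge\omega/\sqrt2\ge B/3,\qquad|\hat\omega-\omega|\le\lambda/\omega\le2\lambda/B.$$

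Clipping moves no coordinate away from $b_i$. The new error is thus at most

$$\frac{\|z-\omega b\|_W+|\omega-\hat\omega|B}{\hat\omega}\le\frac{9\lambda}B\le\frac{18\nu}B+\frac\delta2\le B.$$

By induction, the error after $j$ iterations is at most $36\nu/B+2^{-j}B$. At the end, $\beta\|x-b\|_W\le3\nu$. Now apply (8) with $v=W$. ∎

## D Proof of Theorem 1

We have $\kappa\ge\varepsilon\Delta/49$. For $r\ge2$, condition (3) thus gives $\bar r\beta^2+10\nu\le\kappa$. By Lemmas 2 and 3, every $g$ for which $W\cdot g$ is compared with $(a_y+4\tau)^2$ satisfies $\|g-RW\|_*\le\kappa$. By construction, it also satisfies $\|g\|_\infty\le1/2$.

*Recorded policies are fair.* If the audit for $y$ passes, then either $|W|_R\le A$ or $|W|_R^2\le(a_y+4\tau)^2+\kappa$. In both cases $|W|_R\le a_y+5\tau$. Lemma 1(c) gives $\sigma_y(W)\le a_y+\varepsilon$.

*A failed audit gives progress.* Let $s=\sqrt{W\cdot g}>a_y+4\tau$. Then $\kappa\le\tau s$ and $|W|_R\le\sqrt{s^2+\kappa}\le s+\kappa/(2s)$. Lemma 1(c) gives $|S^*|_R\le a_y+\tau$. By the Cauchy–Schwarz inequality,

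$$h\cdot S^*\le\frac{|S^*|_R|W|_R+\kappa}s\le a_y+\tau+\frac{3\kappa}{2s}\le a_y+\frac52\tau.$$

Since $h\cdot W=s$, we get $h\cdot(W-S^*)\ge\tau$.

*Some recorded policy is accurate.* In every round, $\|h\|_2\le\sqrt n/\tau$. Projection onto $\mathcal P$ does not increase the distance to $S^*$. So a round with $h\cdot(W-S^*)\ge\tau$ decreases $\|W-S^*\|_2^2$ by at least

$$2\cdot\frac{\tau^3}n\cdot\tau-\frac{\tau^6}{n^2}\cdot\frac n{\tau^2}=\frac{\tau^4}n.$$

The initial squared distance is at most $2$, so some round has $h\cdot(W-S^*)<\tau$. Both audits must pass in that round. Its policy is therefore recorded, and satisfies $\hat q\cdot W>\hat q\cdot S^*-\tau$. The returned policy satisfies the same inequality. Since $\|\hat q-q\|_*\le\tau$, its true accuracy is at least $q\cdot S^*-3\tau$. ∎

## E Proofs of Theorem 2 and Corollary 4

Both lower bounds use the following setup. By symmetry, assume $a=a_0$. All fees equal $C$, and $Y$ is uniform and independent of $Z$. When $Y=1$, the workers in a fixed set $I$ never err, and the others err with probability $1/2$. When $Y=0$, each worker's error probability averages to $1/2$ over the groups. Writing $S(I)=\sum_{i\in I}S_i$, we have

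$$\sigma_1(S)=0,\qquad q\cdot S=\tfrac12+\tfrac14S(I).\tag{9}$$

**Proof of Theorem 2.** We make the accurate workers biased, and hide the workers who can offset their bias. Put

$$m=\lfloor1/(2\beta)\rfloor,\qquad w=m\beta\in[\tfrac14,\tfrac12],\qquad\eta=20\varepsilon/w\le80\varepsilon,\qquad\xi=a/w+\eta\le80\Delta\le\tfrac14.$$

Let $|I|=m$, and let $J$ be a uniformly random set of $m$ other workers. Let $Z$ be uniform on $\{-1,1\}$. When $Y=0$, the error probability is $1/2+\xi Z$ on $I$, $1/2-\eta Z$ on $J$, and $1/2$ elsewhere. Then $\sigma_0(S)=|\xi S(I)-\eta S(J)|$.

*A good policy must find $J$.* Give weight $\beta$ to each worker in $I\cup J$ and spread the rest evenly over the others. This policy has $\sigma_0=a$, and it is optimal by (9). So an $\varepsilon$-good policy has $S(I)\ge w-4\varepsilon$, and

$$\eta S(J)\ge\xi(w-4\varepsilon)-a-\varepsilon\ge\eta w-2\varepsilon=0.9\,\eta w.$$

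*Guessing does not find $J$.* Let $\operatorname{kl}$ denote the relative entropy between Bernoulli distributions. For a fixed policy, $S(J)/w$ is an average of $m$ numbers drawn without replacement from a population in $[0,1]$. The population mean is at most $1/(\beta(n-m))\le\theta$, where $\theta=4/(3n\beta)\le2/3$. Markov's inequality and the Chernoff bound for sampling without replacement [22, Theorems 1 and 4] give

$$P\big(S(J)\ge0.9w\big)\le\phi:=\min\big\{\theta/0.9,\ e^{-m\operatorname{kl}(0.9\|\theta)}\big\}\le\tfrac{20}{27}<\tfrac34.$$

Let $P_J$ be the law of the data on one gold task with $Y=0$. Let $Q$ be the same law with the answers of $J$ replaced by independent fair coins. The law $Q$ does not depend on $J$, and neither does $d=\operatorname{KL}(P_J\|Q)$. Tasks with $Y=1$ carry no information about $J$.

The algorithm's output satisfies $S(J)\ge0.9w$ with probability at least $3/4$ when the data follow $P_J$, and at most $\phi$ when they follow $Q$. Data processing, applied to the joint laws of $J$ and the data, gives

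$$Nd\ge\operatorname{kl}(\tfrac34\|\phi)\ge m\ln(en\beta)/K.\tag{10}$$

For the last step, consider $\operatorname{kl}(\frac34\|\phi)/\ln(1/\phi)$ on $(0,20/27]$ and $\operatorname{kl}(0.9\|\theta)/\ln(4e/(3\theta))$ on $(0,2/3]$. Both ratios are continuous and positive, with positive limits at zero. Both are therefore bounded away from zero.

*Groups revealed.* Here the data include $Z$, and $d=m\operatorname{kl}(\frac12+\eta\|\frac12)\le4m\eta^2$. So (10) gives $N\ge\ln(en\beta)/(K\varepsilon^2)$. This bound also applies to algorithms that do not see the groups.

*Groups hidden.* The errors $X_I$ of the workers in $I$ have the same law under $P_J$ and $Q$. Let $\mu=\mathbb E[Z\mid X_I]$, and let $Z',Z''$ be independent draws from the law of $Z$ given $X_I$. Put $\lambda=4m\eta^2$. Given $X_I$, the chi-square divergence of the errors of $J$ from fair coins satisfies

$$1+\chi^2=\mathbb E(1+4\eta^2Z'Z'')^m\le\mathbb Ee^{\lambda Z'Z''}\le e^{\lambda\mu^2+\lambda^2/2}.$$

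The last step is Hoeffding's lemma, since $Z'Z''\in\{-1,1\}$ has mean $\mu^2$.

The mutual information between $Z$ and $X_I$ is at most $m\operatorname{kl}(\frac12+\xi\|\frac12)\le4m\xi^2$. By Pinsker's inequality it is at least $\mathbb E\mu^2/2$. The chain rule and the inequality $\operatorname{KL}\le\ln(1+\chi^2)$ now give

$$d\le8\lambda m\xi^2+\lambda^2/2\le40\,m^2\eta^2\xi^2.$$

Since $m\le1/(2\beta)$, (10) yields $N\ge\beta\ln(en\beta)/(K\varepsilon^2\Delta^2)$. Averaging the two bounds proves the theorem. ∎

**Proof of Corollary 4.** The last column follows from Theorems 1 to 3 with $\Delta=\varepsilon$, since $\varepsilon^2\le\varepsilon/280$. The lower bound in the middle column is part of Theorem 2.

For the matching upper bound, take $\mathcal V$ in Lemma 1 to be the span of the two group indicators. When the attribute is recorded, $R$ can be computed. Run the algorithm with the exact vector $g=RW$ and no refinement. Appendix D then uses only the accuracy bound and parts (a) and (c) of Lemma 1. Their proofs need only $N\ge KL/\varepsilon^2$, and do not use (3). ∎

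## F Proof of Theorem 3

We construct workers whose bias cannot be told apart from noise. If $r=1$, put $s=1$ and $a'=0$. If $r\ge2$, put $s=\min(r-1,\lfloor1/\beta\rfloor)\ge\bar r/2$ and $a'=a$.

Use the setup of (9) with $|I|=k+s$. This is possible because $k+s\le\lceil2/\beta\rceil\le n$. Also $k+s\le2.5/\beta$. Let $J$ be a uniformly random subset of $I$ of size $s$.

Let $Z=(Z_0,\dots,Z_s)$ consist of independent uniform signs. When $Y=0$, the $j$-th member of $J$ errs with probability $1/2+a'Z_0+Z_j/4$. Every other worker errs with probability $1/2+a'Z_0$. The bias rank is at most $r$. For $r=1$ the sign $Z_0$ has no effect, so we drop it and have two groups.

Given $Y=0$ and the value of $a'Z_0$, the errors of all workers are independent with probability $1/2+a'Z_0$. Hence the law of the data does not depend on $J$, and the output of any algorithm is independent of $J$. On the other hand,

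$$\sigma_0(S)^2=a'^2+\frac1{16}\sum_{j\in J}S_j^2\ge a'^2+\frac{S(J)^2}{16s}.$$

The uniform policy on $I\setminus J$ is feasible and optimal. By (9), every $\varepsilon$-good policy has $S(I)\ge1-4\varepsilon\ge0.95$.

Fix any policy with $S(I)\ge0.95$. Then $S(J)\le s\beta$ always, and $\mathbb ES(J)=sS(I)/(k+s)\ge0.38\,s\beta$. Therefore

$$P\big(S(J)\ge0.1\,s\beta\big)\ge0.28/0.9>0.3.$$

On this event, $\sigma_0(S)^2\ge a'^2+s\beta^2/1600$. For $r=1$, this gives $\sigma_0(S)\ge\beta/40>\Delta$. For $r\ge2$, it gives

$$\sigma_0(S)^2\ge a^2+\bar r\beta^2/3200>a^2+2\varepsilon\Delta\ge\Delta^2.$$

In both cases the policy is not $\varepsilon$-good. Averaged over $J$, any algorithm thus returns an $\varepsilon$-good policy with probability at most $0.7$. The same bound holds for some fixed $J$. ∎
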